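# The Price of Nuisance Predictors in Modal Linear Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yao & Li (2014) estimate the coefficients of a linear conditional mode at the rate $n^{-2/7}$ when the number $p$ of predictors is fixed. We ask how accurately any method can estimate one coefficient when $p\le n^{1-a}$ for some $a>0$. We assume a well-conditioned design, conditionally sub-Gaussian nuisance predictors, and predictor-dependent error densities with $s\ge3$ bounded derivatives and a well-separated mode. The predictor of interest may have arbitrarily heavy tails. We give an explicit functional of its distribution and prove that, up to constants, a given accuracy is unattainable when the functional is small and attainable when it is large. For $s=3$ and $p\ge2\sqrt n$, the minimax rate is $(p/n)^{4/7}$ divided by $\log(p^2/n)$ for a bounded predictor, by $\log^{3/2}(p^2/n)$ for a normal predictor, and by $(p^2/n)^{1/\nu}$ for a predictor with tail index $\nu>7/2$. For $\nu\le7/2$, the rate does not depend on $p$. We obtain the corresponding rates for every integer $s\ge3$.

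*Key words:* bias correction, heavy-tailed predictor, many predictors, minimax rate, modal regression

## 1. Introduction

Modal linear regression describes the most likely value of a response by a linear function of the predictors. It goes back to Lee (1989). Kemp & Santos Silva (2012) and Yao & Li (2014) showed that a kernel criterion with a shrinking bandwidth estimates the coefficients consistently under skewed and heteroscedastic errors. With three derivatives of the error density, the estimator of Yao & Li converges at the rate $n^{-2/7}$. This is the best rate for the mode of a single density, and with $s$ derivatives the best rate is $n^{-(s-1)/(2s+1)}$ (Romano, 1988; Tsybakov, 1990). Later work includes a learning-theoretic treatment (Feng *et al.*, 2020) and estimators that assume linear conditional quantiles (Ota *et al.*, 2019; Zhang *et al.*, 2023). The last of these allows a growing dimension.

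Yao & Li intend their method for high-dimensional data, but their theorems keep the number of predictors fixed. In this article, we study how far their rate for an individual coefficient can be kept, or improved, when that number grows. We work with $p\le n^{1-a}$, a well-conditioned design, conditionally sub-Gaussian nuisance predictors, and smooth error densities with a well-separated mode. Under these conditions, we find the following.

(i) One function, defined in (3), governs both a lower bound for all estimators and the accuracy of an explicit estimator. No moment condition is placed on the predictor of interest.

(ii) The nuisance coefficients enter this function through the factor familiar from normal deconvolution (Carroll & Hall, 1988; Fan, 1991), with noise level $(p/n)^{(s-1)/(2s+1)}$.

(iii) The price of dimension depends on the tail of the predictor of interest. For bounded, normal and power-law predictors, we determine the minimax rate up to constants, including logarithmic factors.

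(iv) If the tail index is at most $(2s+1)/(s-1)$, the rate is faster than the classical one and the nuisance predictors do not affect it.

The closest earlier results concern smooth functionals of a high-dimensional parameter. For functionals with $k$ derivatives, the worst-case rate is $n^{-1/2}+(p/n)^{k/2}$ in several regular models, and Taylor expansion with sample splitting attains it (Koltchinskii & Li, 2023; see also Nemirovski, 2000, and Chang & Kuchibhotla, 2026). These results do not directly cover a modal coefficient, because the function to be expanded is a derivative of an unknown conditional density. We borrow their Taylor expansions. We also borrow the pairing of resolution levels from Robins *et al.* (2008), and the use of polynomials of logarithmic degree from Lepski *et al.* (1999) and Cai & Low (2011).

Section 2 gives the lower bound and the estimator, Section 3 evaluates the rates, and Section 4 discusses limitations. All proofs are in the Appendix.

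## 2. Minimax estimation of one modal coefficient

### 2.1. The model

We observe $n$ independent copies of $(x,Y)$, where $x=(z,w^T)^T\in\mathbb R^p$ and

$$Y=\theta z+w^T\gamma+\epsilon. \tag{1}$$

The scalar $\theta$ is the target, and $\beta=(\theta,\gamma^T)^T$. An intercept may be one of the components of $w$, or it may be the target, in which case $z=1$. Let $g(\cdot\mid x)$ be the conditional density of $\epsilon$. Fix an integer $s\ge3$ and constants $\Lambda\ge1$ and $0<a<1$. We assume throughout that $2\le p\le n^{1-a}$, and we use the following conditions.

**(B1)** $\{\mathrm E(|e^Tw|^k\mid z)\}^{1/k}\le\Lambda\sqrt k$ for all unit vectors $e$ and all $k\ge1$. The smallest eigenvalue of $\mathrm E\{xx^T1(|z|\le\Lambda)\}$ is at least $1/\Lambda$.

**(B2)** $g(\cdot\mid x)$ is $s$ times continuously differentiable, and $|g^{(j)}(t\mid x)|\le\Lambda$ for all $t$, $x$ and $0\le j\le s$.

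**(B3)** $g(0\mid x)-g(t\mid x)\ge\min(t^2,1)/\Lambda$ for all $t$ and $x$.

Thus $\mathrm{Mode}(Y\mid x)=x^T\beta$. As in Yao & Li (2014), the errors may be skewed and may depend on $x$. Their order of smoothness is $s=3$. Put

$$\eta=\Big(\frac pn\Big)^{1/(2s+1)},\qquad \delta=\eta^{s-1},\qquad r=n\delta^{2s+1}=\frac{p^{s-1}}{n^{s-2}},\qquad q=\frac{2s+1}{s-1}. \tag{2}$$

For $\rho>0$, define

$$\mathcal I(\rho)=n\,\mathrm E\big\{\ell^{2s+1}\exp(-\delta^2/\ell^2)\big\},\qquad \ell=\min(\rho|z|,1)^{1/(s-1)}, \tag{3}$$

where the integrand is zero at $\ell=0$.

The function $\mathcal I$ has a simple interpretation. Changing $\theta$ by $\rho$ moves the mode by $\rho z$. This can be done by perturbing the density on the scale $\ell$, at a chi-squared cost of $\ell^{2s+1}$. The location of the perturbation is uncertain by about $\delta$, because $\gamma$ is unknown, and the exponential factor records the resulting loss of information.

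### 2.2. Lower bound

**Theorem 2.1.** *Let $z$ have any distribution. Let $w$ be independent of $z$, with independent standard normal components, one of which may be replaced by the constant 1. There are constants $c>0$ and $\Lambda_0$, depending only on $s$, such that the following holds for $n\ge n_0(s,a)$ and $2\le p\le n^{1-a}$. If $\mathcal I(\rho)\le1/100$, then for every estimator $\hat\theta$ there is a model (1) with this design, satisfying (B2) and (B3) with $\Lambda=\Lambda_0$, under which*

$$P(|\hat\theta-\theta|\ge c\rho)\ge1/3.$$

The estimator is allowed to know the distribution of $x$, and all error densities in the proof are unimodal. The proof does use the dependence of $\epsilon$ on $x$. Without that dependence, Yao & Li point out that least squares estimates the slopes at the root-$n$ rate.

### 2.3. A corrected kernel score

If $\gamma$ were known, a kernel derivative with bandwidth $h$ would give a score for $\theta$ with bias $O(h^{s-1})$ and second moment $O(h^{-3})$. The next theorem keeps this bias when $\gamma$ is unknown, even for some bandwidths smaller than $\delta$.

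Split the sample into five parts, each of size at least $\lfloor n/5\rfloor$. Let $\mathcal S$ denote the second and third parts, and put $h_*=\delta/\sqrt{\log(e+r)}$.

**Theorem 2.2.** *Assume (B1)–(B3) and $2\le p\le n^{1-a}$, and let $0<\alpha<1$. There are $C_0\ge1$ and $n_0$, depending only on $(s,\Lambda,a,\alpha)$, with the following property for $n\ge n_0$. The first part yields an estimator $\tilde\beta=(\tilde\theta,\tilde\gamma^T)^T$, and the first three parts yield functions $D_{h,\vartheta}(x,Y)$ for $h_*\le h\le1$ and $\vartheta\in\mathbb R$. With probability at least $1-\alpha/4$, the first part is such that $\|\tilde\beta-\beta\|\le C_0\delta$ and, conditionally on it, a new observation $(x,Y)$ satisfies*

$$\big|\mathrm E(D_{h,\vartheta}\mid z)-\mathrm E\{g'((\vartheta-\theta)z\mid x)\mid z\}\big|\le C_0h^{s-1}, \tag{4}$$

$$\mathrm E(D_{h,\vartheta}^2\mid z)+n\,\mathrm{Var}\{\mathrm E(D_{h,\vartheta}\mid z,\mathcal S)\mid z\}\le C_0h^{-3}\exp(C_0\delta^2/h^2). \tag{5}$$

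The construction attaches a weight $\omega^l$ to the contribution of bandwidth $2^{-l}\eta$, where $\omega$ is a complex variable. The mean is controlled on a large disc and the variance on a small one. A truncated power series then extrapolates to $\omega=1$, in the spirit of Cook & Stefanski (1994).

### 2.4. An estimator that attains the bound

We estimate $\theta$ by a binary search, a device used for other functionals by Donoho & Liu (1991). Let $\phi$ be the standard normal density and $\phi_h(t)=h^{-1}\phi(t/h)$.

**Step 1.** Take the $k_0$ observations in the fourth part with the largest $|z_i|$, breaking ties by index. Here $k_0$ is a large constant. Let $\hat t$ be the smallest of these $|z_i|$, and put $\kappa=k_0^{-1/4}$. Maximize, to within $\kappa$, the average of $\phi_\kappa(y_i-w_i^T\tilde\gamma-\vartheta z_i)$ over these observations. Start from the interval of length $\rho_0=1/(\Lambda^2\hat t)$ centred at the maximizing $\vartheta$.

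**Step 2.** Given the current interval $[\vartheta_k,\vartheta_k+\rho_k]$, with $\rho_k=2^{-k}\rho_0$, set

$$h_k(z)=\Big(\frac{\rho_k|z|}{16\Lambda C_0}\Big)^{1/(s-1)},\qquad U_k(z)=\mathrm{sign}(z)\,h_k^{s+2}e^{-C_0\delta^2/h_k^2}\,1(|z|\le\hat t,\ h_k\ge h_*). \tag{6}$$

Let $S_k(\vartheta)$ be the average of $U_k(z)D_{h_k(z),\vartheta}(x,Y)$ over the fifth part. If $S_k(\vartheta_k+3\rho_k/8)\le0$, keep the left half of the interval. Otherwise, keep the right half if $S_k(\vartheta_k+5\rho_k/8)>0$, and the central half if not.

Repeat Step 2, and let $\hat\theta$ be the common point of the nested intervals. Put $\hat\theta=0$ if some step is undefined.

**Theorem 2.3.** *Assume (B1)–(B3) and $2\le p\le n^{1-a}$, and let $0<\alpha<1$. There are $k_0$, $C$ and $n_0$, depending only on $(s,\Lambda,a,\alpha)$, such that for $n\ge n_0$ and every $\rho$ with $\mathcal I(\rho)\ge C$,*

$$P(|\hat\theta-\theta|>C\rho)\le\alpha.$$

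Apart from the constant $\Lambda$, the estimator uses no knowledge of the distribution of $x$. In particular, it adapts to the tail of $z$.

## 3. Rates for particular predictors

Fix the distribution of $z$, with $P(z\ne0)>0$. Take $\Lambda\ge\Lambda_0$ large enough that a design in theorem 2.1 satisfies (B1), and consider all models satisfying (B1)–(B3) with this distribution of $z$. We call $\rho_{n,p}$ the *minimax rate* if both of the following hold for large $n$, with constants that do not depend on $n$ or $p$:

- for each $\alpha$, some estimator has error at most $C_\alpha\rho_{n,p}$ with probability at least $1-\alpha$ in every such model;
- every estimator has error at least $c\rho_{n,p}$ with probability at least $1/3$ in some such model.

We say that $z$ has tail index $\nu>0$ if $P(|z|>t)\asymp t^{-\nu}$ for $t\ge1$.

**Corollary 3.1.** *In this class, for $2\le p\le n^{1-a}$, the minimax rates are those in Table 1. Moreover, whenever $\mathrm E|z|^q<\infty$, the rate $n^{-1/q}$ is attainable if and only if $p=O(n^{(s-2)/(s-1)})$.*

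Table 1. *Minimax rates for $\theta$, with $q=(2s+1)/(s-1)$ and $r=p^{s-1}/n^{s-2}$*

| Predictor $z$ | Minimax rate |
|---|---|
| Bounded, including the intercept | $n^{-1/q}\{1+r^{1/q}/\log^{(s-1)/2}(e+r)\}$ |
| Standard normal | $n^{-1/q}\{1+r^{1/q}/\log^{s/2}(e+r)\}$ |
| Tail index $\nu>q$ | $n^{-1/q}(1+r^{1/q-1/\nu})$ |
| Tail index $\nu=q$ | $(n\log n)^{-1/q}$ |
| Tail index $\nu<q$ | $n^{-1/\nu}$ |

*Example 1.* Let $s=3$ and $p\asymp n^{3/4}$. The minimax rate is $n^{-1/7}/\log n$ for the intercept and $n^{-1/7}/\log^{3/2}n$ for the slope of a normal predictor. For a Student predictor with five degrees of freedom, it is $n^{-17/70}$. All three predictors have the four moments required by Yao & Li, and all three coefficients have rate $n^{-2/7}$ when $p$ is fixed. The differences between them are created by the nuisance predictors.

## 4. Summary and discussions

Under (B1)–(B3) and $p\le n^{1-a}$, the best accuracy for a modal coefficient lies, up to constants, between the points where $\mathcal I$ crosses two fixed levels. These points have the same order for every distribution in Table 1. They need not have the same order for a predictor with, for example, logarithmic tails.

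Our estimator is designed to prove attainability, and we have not studied it numerically. It requires $s$ and $\Lambda$, splits the sample repeatedly, and starts from an approximate global maximizer of the criterion of Yao & Li. Adaptation to $s$, heavy-tailed nuisance predictors and $p$ proportional to $n$ are not covered here.

## Appendix

Throughout, $n$ is large. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $(s,\Lambda,a,\alpha)$, and $C$ denotes such a constant. Note that $r\le p$ and $\eta\le n^{-a/(2s+1)}$.

We use the inequalities of Bernstein and Efron–Stein. We also use the VC inequality: for $k$ independent observations and a class of sets of VC dimension $V$, the expected largest deviation of an empirical frequency from its mean is $O(\sqrt{V/k})$. See Boucheron *et al.* (2013) and Vershynin (2018).

**Proof of theorem 2.1:** We compare two mixtures by the chi-squared method (Ingster & Suslina, 2003). Constants in this proof depend only on $s$. We choose $c_1\le1$ first, in Step 3, and then $c_2$.

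*Step 1: the two families.* Fix three smooth, compactly supported functions.

- $\chi$ is even, equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.
- $f_0$ is an even density, non-increasing on $[0,\infty)$, with $f_0(1)>0$ and $f_0'(y)=-c_0y$ on $[-1,1]$ for some $c_0>0$.
- $f_*$ is the convolution of the uniform density on $[-1/2,1/2]$ with a smooth density supported in $[-1/4,1/4]$.

Then $f_*\le1$, $f_*=1$ on $[-1/4,1/4]$, and $\int f_*F=\int_0^1F$ for every continuous $F$ of period 1. Put $\pi_0=f_0(1)/4$.

If $r\le1$, let $\gamma=0$. If $r>1$, then $p>\sqrt n$, and we draw $\gamma$ uniformly from the sphere of radius $\tau=c_1\delta$ in the $p'\ge p-2$ coordinates in which $w$ is normal. Write $t=w^T\gamma$. For $|t|\le\sqrt\delta$, define

$$f_t(y)=f_0(y)+c_0ty\,\chi(y/\eta_t),\qquad \eta_t=(\delta+|t|)^{1/(s-1)}.$$

The added term has integral zero, and its $j$th derivative is $O(\eta_t^{s-j})$ for $j\le s$. Hence, on $[-1,1]$, we have $f_t\ge2\pi_0$ and $-2c_0\le f_t''\le-c_0/2$. Also,

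$$f_t'(y)=-c_0(y-t)\qquad\text{for }|y-t|\le\delta. \tag{7}$$

For $0<\rho|z|<1$, let $d=c_2\rho z$, so that $|d|=c_2\ell^{s-1}$. Define

$$N=\lceil1/(c_1\ell)\rceil,\qquad \psi_z(y)=N^{-s-1}\sum_{k=N}^{2N-1}\sin(2\pi ky),\qquad A(z,t)=-\frac{f_t'(t+d)}{\pi_0\psi_z'(d)}.$$

For small $c_2$, we have $4\pi N|d|\le1$, and so $\psi_z'(d)\ge N^{1-s}$. It follows that

$$|A|\le A_0:=2c_0c_2(2/c_1)^{s-1}/\pi_0.$$

Take $c_2$ small enough that $A_0\le1/20$. When $z=0$ or $\rho|z|\ge1$, set $A\psi_z=0$.

Call $x$ *regular* if $|t|\le\sqrt\delta$ and $\rho|z|<1$. For regular $x$, let the conditional density of $Y$ be

$$f_t(y)\quad\text{under }H_0:\theta=0,\qquad f_t(y)+\pi_0Af_*(y)\psi_z(y-t)\quad\text{under }H_1:\theta=c_2\rho.$$

For other $x$, use $f_0(y-t-\theta z)$.

The perturbation under $H_1$ has integral zero, and its derivatives up to order $s$ are $O(A_0)$. For small $c_2$, both densities therefore have second derivative at most $-c_0/4$ on $[-1,1]$, and they equal $f_0$ outside this interval. Their derivatives vanish at $t$ and $t+d$, respectively, and both points lie in $(-1/4,1/4)$. Thus both densities are unimodal with mode $t+\theta z$, and (B2) and (B3) hold for some $\Lambda_0$.

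The probability that the sample contains an irregular point is at most

$$e^{\delta^2}\mathcal I(\rho)+2ne^{-1/(2\delta)}\le0.02.$$

At this cost in total variation under each hypothesis, we may use the regular formulas for all $x$. For $|t|>\sqrt\delta$, we interpret them with $f_t=f_0$ and $A=c_0d/\{\pi_0\psi_z'(d)\}$. By (7), $A$ then does not depend on $t$ whenever $\ell\le\delta$.

*Step 2: revealing labels.* Label each observation 1 with probability $1-\pi_0$ and 2 otherwise, independently of $x$. Given label 1, draw $Y$ from $(f_t-\pi_0f_*)/(1-\pi_0)$. Given label 2, draw it from $f_*$ under $H_0$ and from $f_*(y)\{1+A\psi_z(y-t)\}$ under $H_1$. This reproduces the two models, and revealing the labels can only increase their distance.

Let $\mathcal A$ consist of all labels and all observations labelled 1. The law of $(\gamma,\mathcal A)$ is the same under both hypotheses. Let $\gamma'$ be a further draw from the posterior of $\gamma$ given $\mathcal A$. Given $\mathcal A$, the chi-squared divergence between the laws of the $n_2$ remaining observations is $\mathrm E\{(1+\Gamma)^{n_2}\mid\mathcal A\}-1$. Here, with $t'=w^T\gamma'$,

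$$\Gamma=\mathrm E_x\Big[\frac{A(z,t)A(z,t')}{2N^{2s+2}}\sum_{k=N}^{2N-1}\cos\{2\pi k(t-t')\}\Big].$$

The integrand is at most $A_0^2\ell^{2s+1}$ in absolute value. The event $\ell>\delta$ thus contributes at most $eA_0^2\mathcal I(\rho)$ to $n|\Gamma|$. On $\ell\le\delta$, the amplitudes do not depend on $w$, and the cosine has conditional mean $\exp(-2\pi^2k^2\|\gamma-\gamma'\|^2)$ given $z$. This is at most $e^{-\delta^2/\ell^2}$ if $\|\gamma-\gamma'\|\ge\tau$. Consequently,

$$n|\Gamma|\le A_0^2\{e\mathcal I(\rho)+r\}\ \text{ always},\qquad n|\Gamma|\le eA_0^2\mathcal I(\rho)\ \text{ if }\|\gamma-\gamma'\|\ge\tau. \tag{8}$$

*Step 3: spread of the posterior.* Suppose $r>1$. Consider a reference law under which the observations labelled 1 are generated with $f_0$ in place of $f_t$, while $\gamma'$ is drawn from $\mathcal A$ by the same rule as before. Under this law, $\gamma$ and $\gamma'$ are independent. The spherical cap bound (Ball, 1997, lemma 2.2) then gives probability at most $e^{-p'/8}$ to the event $\gamma^T\gamma'>\tau^2/2$.

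Since $\int(f_t-f_0)^2\lesssim t^2\eta_t^3$, the likelihood ratio of the true law to the reference law has second moment at most

$$\{1+C\,\mathrm E(t^2\eta_t^3)\}^n\le\exp(Cn\tau^2\eta^3)=\exp(Cc_1^2p).$$

The constant does not depend on $c_1$. For small $c_1$, the Cauchy–Schwarz inequality gives $P(\|\gamma-\gamma'\|<\tau)\le e^{-p/32}$ under the true law.

*Step 4: conclusion.* By (8), the expected divergence is at most $e^{2A_0^2}-1$ if $r\le1$. If $r>1$, it is at most $e^{A_0^2}-1+\exp\{A_0^2(1+p)-p/32\}$. Both bounds are below $0.01$. The original mixtures are therefore within total variation distance $0.05+0.04$. Every estimator then has error at least $c_2\rho/2$ with probability at least $1/3$ under one of the mixtures, and hence under one of its components. □

### Preliminaries for theorem 2.2

Put $\zeta=\delta/\eta=\eta^{s-2}$, so that $\delta\le\zeta\le\eta$. Let $\bar x=x1(|z|\le\Lambda)$ and $H=-\mathrm E\{g''(0\mid x)\bar x\bar x^T\}$. By (B3), $g'(0\mid x)=0$ and $g''(0\mid x)\le-2/\Lambda$, so $\|H^{-1}\|\lesssim1$.

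Write $\|\cdot\|_k$ for the $L^k$ norm and $\mathbb P_n$ for the average over a fresh block of observations. If $\xi\in\mathbb R^p$ satisfies $\|e^T\xi\|_k\lesssim\sqrt k$ for all unit $e$ and $k\ge1$, then

$$\|\mathrm E(\xi f)\|\lesssim\|f\|_2,\qquad \big\|\,\|\xi\|\,\big\|_k\lesssim\sqrt{p+k}.$$

These follow from the Cauchy–Schwarz inequality and a net argument, respectively.

Let $K$ be an even kernel whose Fourier transform is smooth, takes values in $[0,1]$, equals 1 near zero and vanishes outside $[-1,1]$. Its moments of positive order vanish. For every $j$, the $L^2$ and supremum norms of $K^{(j)}$ are at most 1. Bernstein's inequality for band-limited functions gives $\int|K^{(j)}|\le\int|K|$.

Put $K_h(t)=h^{-1}K(t/h)$ and $g_h=K_h*g$. Then $\mathrm E\{K_h^{(j)}(t-\epsilon)\mid x\}=g_h^{(j)}(t\mid x)$. With constants independent of $j$,

$$|g_h^{(j)}-g^{(j)}|\lesssim h^{s-j}\ \ (j\le s),\qquad |g_h^{(j)}|\lesssim h^{s-j}\ \ (j\ge s),\qquad \mathrm E\{K_h^{(j)}(t-\epsilon)^2\mid x\}\lesssim h^{-2j-1}. \tag{9}$$

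**Lemma A.1.** *The first part yields $\tilde\beta$ and a matrix $M$ such that, with probability at least $1-\alpha/4$,*

$$\|\tilde\beta-\beta\|\lesssim\delta,\qquad \|M\|\lesssim1,\qquad \|I_p-MH\|\lesssim\zeta.$$

*Proof.* Divide this part into $s$ blocks. On the first, maximize $\mathbb P_n\{1(|z|\le\Lambda)\phi_\eta(Y-x^Tb)\}$ to within $\eta^2$. The function $\phi_\eta$ is a mixture of indicators of intervals with total weight $O(1/\eta)$, and slabs have VC dimension $O(p)$. The expected uniform deviation of the criterion from its mean is therefore $O(\eta^{-1}\sqrt{p/n})=O(\eta^2)$. Its smoothing bias is also $O(\eta^2)$.

By (B3) and Markov's inequality, the maximizer $b$ satisfies $\mathrm E_x\min[\{\bar x^T(b-\beta)\}^2,1]\lesssim\eta^2$ with probability at least $1-\alpha/(4s)$. By (B1) and the Paley–Zygmund inequality, the left side is $\gtrsim\min(\|b-\beta\|^2,1)$. Hence $\|b-\beta\|\lesssim\eta$.

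Given such a $b$, use a fresh block to form

$$\hat H=-\mathbb P_n\{K_\eta''(x^Tb-Y)\bar x\bar x^T\},\qquad \hat T=\mathbb P_n\{K_\eta'(x^Tb-Y)\bar x\}.$$

For unit $e$ and $k\ge2$, the $k$th absolute moment of a summand of $e^T\hat He$ is at most $C^kk!\,\eta^{-5-3(k-2)}$. Bernstein's inequality and a net give

$$\|\hat H-\mathrm E\hat H\|\lesssim\sqrt{p/(n\eta^5)}+p/(n\eta^3)\lesssim\zeta$$

with probability at least $1-\alpha/(8s)$. Also, $\mathrm E\|\hat T-\mathrm E\hat T\|^2\lesssim p/(n\eta^3)=\delta^2$. By (9), with probability at least $1-\alpha/(4s)$,

$$\|\hat H-H\|\lesssim\zeta+\|b-\beta\|,\qquad \|\hat T+H(b-\beta)\|\lesssim\delta+\|b-\beta\|^2.$$

The update $b+\hat H^{-1}\hat T$ thus has error $O(\delta+\eta\|b-\beta\|)$. After $s-2$ updates, the error is $O(\delta)$. Call the result $\tilde\beta$, and let $M=\hat H^{-1}$ be computed at $\tilde\beta$ on the last block. □

From now on, we condition on this event and write $\Delta=\beta-\tilde\beta$. We treat two settings together.

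- **(I)** $(x,Y)$ has its unconditional law, $\xi=\bar x$ and $R=Y-x^T\tilde\beta$.
- **(II)** $(x,Y)$ has its conditional law given $z$, $\xi=(0,w^T)^T$ and $R=Y-\vartheta z-w^T\tilde\gamma$.

In both, $\xi$ is sub-Gaussian and $R=\epsilon+\xi^T\Delta-d$ for a function $d$ of $x$. In (I), $d=0$ whenever $\xi\ne0$. In (II), $d=(\vartheta-\theta)z$.

Fix a bandwidth $h=2^{-L}\eta\ge h_*$, with $L\ge0$ an integer, and put $u=\delta/h$. Then $u^2\le\log(e+r)\lesssim\min(p,\log n)$ and $L\lesssim\log n$. Until the end of the proof of theorem 2.2, $h_l$ means $2^{-l}\eta$. Put $u_0=\sqrt\zeta$ and $u_l=\delta/h_l$ for $1\le l\le L$. Define

$$W_{0,j}=K_\eta^{(j+1)}(-R),\qquad W_{l,j}=K_{h_l}^{(j+1)}(-R)-K_{h_{l-1}}^{(j+1)}(-R)\quad(l\ge1).$$

Then $\sum_{l=0}^LW_{l,j}=K_h^{(j+1)}(-R)$. By (9),

$$\delta^j|\mathrm E(W_{l,j}\mid x)|\lesssim h_l^{s-1}u_l^j,\qquad \delta^{2j}\mathrm E(W_{l,j}^2\mid x)\lesssim h_l^{-3}u_l^{2j}. \tag{10}$$

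The first bound excludes $(l,j)=(0,0)$ and $(0,1)$. For $l=0$ and $2\le j<s-1$, it follows from $\delta^j\le\delta\zeta^{j/2}$. In setting (I), the excluded terms satisfy

$$\|\mathrm E(\bar xW_{0,0})\|\lesssim\delta,\qquad \|G\|\lesssim\zeta,\quad\text{where } G=I_p+M\,\mathrm E(W_{0,1}\bar x\bar x^T). \tag{11}$$

For a complex random vector $B$, let $\sigma(B)=\sqrt p\,\sup_{\|e\|=1}\mathrm{sd}(e^TB)$, where the supremum is over complex $e$. Then $\mathrm E\|B\|^2\le\|\mathrm EB\|^2+\sigma(B)^2$.

For a function $Z$ of the new observation and of independent auxiliary data, define the norm

$$\|Z\|_*=\|Z\|_2+\sqrt n\,\mathrm{sd}\{\mathrm E(Z\mid\text{auxiliary data})\}.$$

For $k\ge1$, an average of $Z$ over $\gtrsim n/k$ new observations has standard deviation $\lesssim\sqrt{k/n}\,\|Z\|_*$. Below, $v$ denotes any function of $x$ with $\|v\|_4\le1$.

**Lemma A.2.** *Let $j\ge1$ and $(l,j)\ne(0,1)$. Let $B_1,\dots,B_j$ be independent auxiliary vectors with $\|\mathrm EB_i\|\le A\delta$, and put $Z=W_{l,j}\prod_i(\xi^TB_i)/j!$. Then*

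$$\|\mathrm E(Z\mid x)\|_2\le h_l^{s-1}(CAu_l)^j/\sqrt{j!}. \tag{12}$$

*If also $j\lesssim p$ and $\sigma(B_i)\le A\sqrt j\,\delta$, then*

$$\|vZ\|_*\le h_l^{-3/2}(CAu_l)^j/\sqrt{j!}. \tag{13}$$

*Proof.* Hölder's inequality gives $\|\prod_i\xi^T\mathrm EB_i\|_2\le(CA\delta\sqrt j)^j$. Together with (10) and $j^j\le e^jj!$, this proves (12).

Next,

$$\mathrm E(|\xi^TB_i|^2\mid x)\le|\xi^T\mathrm EB_i|^2+A^2j\delta^2\|\xi\|^2/p.$$

For $j\lesssim p$, the right side has $L^{2j}$ norm $O(A^2j\delta^2)$. Independence, Hölder's inequality and (10) give the required bound on $\|vZ\|_2$.

As a function of $B_i$, the quantity $\mathrm E(vZ\mid B_1,\dots,B_j)$ is linear, with coefficient vector

$$\mathrm E_x\Big\{\xi v\,\mathrm E(W_{l,j}\mid x)\prod_{i'\ne i}\xi^TB_{i'}\Big\}\Big/j!.$$

The expected squared norm of this vector is at most $C\sup_x|\mathrm E(W_{l,j}\mid x)|^2(CA^2j\delta^2)^{j-1}/j!^2$. The Efron–Stein inequality bounds the variance of $\mathrm E(vZ\mid B_1,\dots,B_j)$ by $j\cdot A^2j\delta^2/p$ times this amount. By (10), the result is at most $p^{-1}h_l^{2s-2}(CAu_l)^{2j}/j!$. Since $nh_l^{2s+1}\le p$, (13) follows. □

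**Lemma A.3.** *Let $\lambda=2^{s-3/2}$. There is a polynomial $b(\omega)$ with coefficients in $\mathbb R^p$ such that*

$$\|b(\omega)\|\lesssim\delta\quad(|\omega|\le\lambda),\qquad \|b(1)-\Delta\|\lesssim h^{s-1}+\delta^{s-1}.$$

*For $1\le k\le\log^2n$, any block of $\gtrsim n/k$ observations yields a random polynomial $\hat b$ with real coefficients such that $\mathrm E\hat b=b$ and $\sigma\{\hat b(\omega)\}\lesssim\sqrt k\,\delta$ for $|\omega|\le1/4$.*

*Proof.* Work in setting (I). Starting from $b_0=0$, define

$$b_{i+1}(\omega)=b_i(\omega)+\sum_{l=0}^L\omega^l\sum_{j=0}^{s-2}\frac1{j!}M\,\mathrm E\big[\bar xW_{l,j}\{\bar x^Tb_i(\omega)\}^j\big], \tag{14}$$

and take $b=b_{s-1}$. Since $2^{-l/2}u_l^{1/2}\le\zeta^{1/4}$, $u_l^2\lesssim\log n$ and $L\lesssim\log n$, we have

$$\sum_{l=0}^L2^{-l/2}\sum_{j=1}^{s-2}(C\sqrt k\,u_l)^j\lesssim\zeta^{1/4}(\log n)^C\longrightarrow0. \tag{15}$$

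*The bound on the large disc.* We argue by induction on $i$, noting that $\lambda^lh_l^{s-1}=2^{-l/2}\delta$. By (10) and (11), the terms with $j=0$ contribute $O(\delta)$. The term $(0,1)$ combines with $b_i$ to give $Gb_i$. The remaining terms contribute $o(\delta)$, by (12) and (15).

*The value at 1.* At $\omega=1$, the sum over $l$ telescopes. What remains is the Taylor polynomial of degree $s-2$ of $g_h'(\cdot-x^T\Delta\mid x)$. Since $g_h^{(s)}$ is bounded,

$$b_{i+1}(1)=b_i(1)+M\,\mathrm E\big[\bar x\,g_h'(x^T\{b_i(1)-\Delta\}\mid x)\big]+O(\delta^{s-1}).$$

Now use $g_h'(t\mid x)=g''(0\mid x)t+O(h^{s-1}+t^2)$ and lemma A.1 to obtain

$$\|b_{i+1}(1)-\Delta\|\lesssim\zeta\|b_i(1)-\Delta\|+h^{s-1}+\delta^{s-1}.$$

As $\zeta^{s-1}\delta=\delta^{s-1}$, the claim holds after $s-1$ steps.

*The estimator.* Let $\hat b_0=0$. To construct $\hat b_{i+1}$, split the block into $s-1$ parts of equal size, up to rounding. Compute independent copies of $\hat b_i$ from $s-2$ of them. In (14), replace the leading $b_i$ by the first copy, each $j$th power by the product over the first $j$ copies, and the expectation by the average over the last part. The result is unbiased.

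For $|\omega|\le1/4$, we have $|\omega|^l\sqrt{kp/n}\,h_l^{-3/2}\le2^{-l/2}\sqrt k\,\delta$. The terms with $j=0$ therefore contribute $O(\sqrt k\,\delta)$ to $\sigma(\hat b_{i+1})$. By induction, the leading term and the term $(0,1)$ together contribute at most a constant times

$$\|G\|\,\sigma(\hat b_i)+\sqrt{kp/(n\eta^5)}\,(\mathrm E\|\hat b_i\|^2)^{1/2}\lesssim k\zeta\delta\lesssim\sqrt k\,\delta.$$

The other terms contribute $o(\sqrt k\,\delta)$, by (15) and (13) with $A\lesssim\sqrt k$ and $v$ a constant multiple of $e^TM\bar x$. □

**Proof of theorem 2.2:** If $h>\eta$, take $D_{h,\vartheta}=K_h'(-R)$ in setting (II). Then (4) and (5) follow from (9), because $\|\Delta\|\lesssim\delta\le h^{s-1}$. If $h\le\eta$, round $h$ up to the form $2^{-L}\eta$, which changes only the constants.

*Step 1: all terms except $(0,1)$.* For a polynomial $Q$ with coefficients in a normed space, let $[Q]_k$ be the sum of its coefficients of degree at most $k$. Cauchy's estimates give

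$$\|Q(1)-[Q]_k\|\lesssim\lambda^{-k}\sup_{|\omega|=\lambda}\|Q(\omega)\|,\qquad \|[Q]_k\|\lesssim4^k\sup_{|\omega|=1/4}\|Q(\omega)\|. \tag{16}$$

The same bounds hold for the seminorm $\sigma$.

Let $m=\lceil C_1(1+u^2)\rceil$, with $C_1\ge s$ to be chosen. For each $j\le m$, split the second part of the sample into $j$ blocks and compute the polynomials $\hat b_{j,1},\dots,\hat b_{j,j}$ of lemma A.3. In either setting, define

$$D^*=K_h'(-R)+\sum_{\substack{0\le l\le L,\ 1\le j\le m\\(l,j)\ne(0,1)}}\frac{W_{l,j}}{j!}\Big[\prod_{i=1}^j\xi^T\hat b_{j,i}(\omega)\Big]_{L-l+m}.$$

We claim that

$$\big\|\mathrm E(D^*+W_{0,1}\xi^T\Delta\mid x)-g'(d\mid x)\big\|_2\lesssim h^{s-1},\qquad \|vD^*\|_*\lesssim h^{-3/2}e^{Cu^2}. \tag{17}$$

We have $u_l=2^{l-L}u$ for $l\ge1$, and $2^{L/2}u_0=\sqrt u$. Also, $\sum_{j\ge1}y^j/\sqrt{j!}\le\sqrt2\,ye^{y^2}$ for $y\ge0$. Hence

$$\sum_{l=0}^L2^{(L-l)/2}\sum_{j\ge1}\frac{(Cu_l)^j}{\sqrt{j!}}\lesssim e^{C'u^2}. \tag{18}$$

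Note also the identities

$$\lambda^{-(L-l)}h_l^{s-1}=2^{(L-l)/2}h^{s-1},\qquad 4^{L-l}h_l^{-3/2}=2^{(L-l)/2}h^{-3/2}.$$

In $\mathrm E(D^*\mid x)$, replace each $[\{\xi^Tb(\omega)\}^j]_{L-l+m}$ by $\{\xi^Tb(1)\}^j$. By (12), (16) and (18), the change has $L^2$ norm $O(\lambda^{-m}e^{Cu^2}h^{s-1})$.

After we add $\mathrm E(W_{0,1}\mid x)\xi^Tb(1)$, the expression becomes the Taylor polynomial of degree $m$ of $g_h'(\cdot+d-\xi^T\Delta\mid x)$, evaluated at $\xi^Tb(1)$. By (9), its remainder has $L^2$ norm $O\{h^{s-1}(Cu/\sqrt{m+1})^{m+1}\}$. The constants in these two errors do not depend on $C_1$, so we can fix $C_1$ to make both errors $O(h^{s-1})$.

Write $t=\xi^T\{b(1)-\Delta\}$. We have shown that, in $L^2$,

$$\mathrm E(D^*+W_{0,1}\xi^T\Delta\mid x)=g_h'(d+t\mid x)-t\,g_\eta''(d-\xi^T\Delta\mid x)+O(h^{s-1}).$$

By the mean value theorem and (9), the first two terms on the right differ from $g_h'(d\mid x)$ by $O\{|t|(\zeta+|t|+|\xi^T\Delta|)\}$. This has $L^2$ norm

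$$O\{\zeta\|b(1)-\Delta\|\}=O\{\zeta(1+u^{s-1})h^{s-1}\}=O(h^{s-1}).$$

Together with (9), this proves the first part of (17).

With $C_1$ fixed, $m\lesssim\min(p,\log n)$. Lemma A.3 with $k=j$ shows that (13) applies on $|\omega|=1/4$ with $A\lesssim1$. Then (16) and (18) give $\|vD^*\|_*\lesssim4^me^{Cu^2}h^{-3/2}$, which proves the second part of (17).

*Step 2: an estimator of $\Delta$ with small bias.* Put $B=[\hat b_{1,1}]_L$. By (16) and lemma A.3,

$$\|\mathrm EB-\Delta\|\lesssim(2^{L/2}+u^{s-1})h^{s-1},\qquad \|\mathrm EB\|+\sigma(B)\lesssim4^L\delta=2^{L/2}\sqrt{p/(nh^3)}.$$

Here $\zeta2^{L/2}=\sqrt{\zeta u}\lesssim1$ and $\zeta u^{s-1}\lesssim1$. Using setting (I) and the third part of the sample, define

$$\hat\Delta=B+M\,\mathbb P_n\{\bar x(D^*+W_{0,1}\bar x^TB)\}.$$

Its bias is

$$\mathrm E\hat\Delta-\Delta=G(\mathrm EB-\Delta)+M\,\mathrm E\{\bar x(D^*+W_{0,1}\bar x^T\Delta)\}.$$

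Since $\bar xg'(d\mid x)=0$, both terms are $O(h^{s-1})$ by (11) and (17).

The terms of $\hat\Delta$ containing $B$ have conditional mean $GB$. Their conditional variance in any unit direction is $O\{\|B\|^2/(n\eta^5)\}$. They therefore contribute $O(\zeta4^L\delta)$ to $\sigma(\hat\Delta)$. Applying (17) to the remaining term, we obtain

$$\|\mathrm E\hat\Delta-\Delta\|\lesssim h^{s-1},\qquad \sigma(\hat\Delta)\lesssim\sqrt{p/(nh^3)}\,e^{Cu^2}. \tag{19}$$

*Step 3: the score.* In setting (II), put

$$D_{h,\vartheta}=D^*+W_{0,1}\xi^T\hat\Delta.$$

Since $\mathrm E(W_{0,1}\mid x)$ is bounded, (17) and (19) give (4). Moreover,

$$\|W_{0,1}\xi^T\hat\Delta\|_*\lesssim\eta^{-5/2}\{\delta+\sigma(\hat\Delta)\}+\sqrt{n/p}\,\sigma(\hat\Delta)\lesssim h^{-3/2}e^{Cu^2}.$$

Together with (17) for $v=1$, this gives (5). □

**Proof of theorem 2.3:** Condition on the event in theorem 2.2.

*The initial interval.* Given the values of $z$ in the fourth part, the $k_0$ selected observations are independent. The sets $\{(y,z):|y-\vartheta z|\le t\}$ have bounded VC dimension. The criterion in Step 1 therefore has expected uniform deviation $O\{1/(\kappa\sqrt{k_0})\}=O(\kappa)$ from its conditional mean. That mean is the average of $\mathrm E\{g((\vartheta-\theta)z_i\mid x_i)\mid z_i\}$, up to $O(\kappa+\delta)$.

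By (B3), with probability at least $1-\alpha/4$, the maximizer satisfies

$$\min\{\hat t^{\,2}(\vartheta-\theta)^2,1\}\lesssim\kappa+\delta.$$

By exchangeability, a new $|z|$ exceeds $\hat t$ with unconditional probability $O(k_0/n)$. Thus, with probability at least $1-\alpha/4$, we have $nP(|z|>\hat t\mid\hat t)\le C_2$ for a constant $C_2$. This forces $\hat t>0$, because (B1) gives $P(z\ne0)\ge\Lambda^{-3}$. For a large enough constant $k_0$, the initial interval contains $\theta$ on these events. Condition on such a fourth part.

*One comparison.* By (B2) and (B3), $-\mathrm{sign}(t)g'(t\mid x)\ge|t|/\Lambda$ for $|t|\le\Lambda^{-2}$. Let $\vartheta$ lie in the initial interval, with $|\vartheta-\theta|\ge\rho_k/8$. For $|z|\le\hat t$, we have $|(\vartheta-\theta)z|\le\Lambda^{-2}$. With $h_k$ as in (6), it follows that

$$\mathrm{sign}\{(\theta-\vartheta)z\}\,g'((\vartheta-\theta)z\mid x)\ge\rho_k|z|/(8\Lambda)=2C_0h_k^{s-1}.$$

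Define

$$V_k=n\,\mathrm E\big\{h_k^{2s+1}e^{-C_0\delta^2/h_k^2}\,1(|z|\le\hat t,\ h_k\ge h_*)\big\}.$$

By (4), $\mathrm{sign}(\theta-\vartheta)\,\mathrm ES_k(\vartheta)\ge C_0V_k/n$. Decompose the variance of $S_k(\vartheta)$ by conditioning on $\mathcal S$, and apply Jensen's inequality over $z$ to the variance of the conditional mean. Then (5) gives

$$\mathrm{Var}\,S_k(\vartheta)\lesssim n^{-1}\mathrm E\big(U_k^2h_k^{-3}e^{C_0\delta^2/h_k^2}\big)=V_k/n^2.$$

By Chebyshev's inequality, $S_k(\vartheta)$ fails to have the sign of $\theta-\vartheta$ with probability $O(1/V_k)$.

*All comparisons.* The points examined at stage $k$ belong to the grid $\vartheta_0+(\rho_k/8)\mathbb Z$, and at most 17 points of this grid are within $\rho_k$ of $\theta$. Suppose that the sign is correct at each of these that lies in the initial interval and is at least $\rho_k/8$ from $\theta$. If the current interval contains $\theta$, the rule in Step 2 then keeps $\theta$ in the next one. Also, $V_{k-1}\ge2^qV_k\ge4V_k$. Hence the probability of losing $\theta$ in stages $0,\dots,k$ is $O(1/V_k)$.

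Let $C_3=16\Lambda C_0^{(s+1)/2}$. If $\rho_k\ge C_3\rho$, then $h_k\ge\sqrt{C_0}\,\ell$, with $\ell$ as in (3). The values $|z|>\hat t$ contribute at most $C_2$ to $\mathcal I(\rho)$. Those with $h_k<h_*$ contribute at most $n\delta^{2s+1}/(e+r)\le1$. Therefore

$$V_k\ge\mathcal I(\rho)-C_2-1.$$

If $\mathcal I(\rho)$ exceeds a large enough constant, all stages with $\rho_k\ge C_3\rho$ succeed with probability at least $1-\alpha/4$. The first interval of length less than $C_3\rho$ then contains both $\theta$ and $\hat\theta$. The failure probabilities add to at most $\alpha$. □

**Proof of corollary 3.1:** Constants may now depend on the distribution of $z$. By theorems 2.1 and 2.3, it suffices to show two facts for large $n$: $\mathcal I(c\rho_{n,p})\le1/100$ for small $c$, and $\mathcal I(C\rho_{n,p})$ exceeds any given constant for large $C$.

Put $F(y)=y^q\exp(-y^{-2/(s-1)})$. Then $\mathcal I(\rho)=r\,\mathrm EF\{\min(\rho|z|,1)/\delta^{s-1}\}$. For $0<t\le1/\rho$,

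$$rP(|z|>t)\,F(\rho t/\delta^{s-1})\le\mathcal I(\rho)\le n\rho^q\,\mathrm E|z|^q. \tag{20}$$

Suppose $\mathrm E|z|^q<\infty$. If $r$ is bounded, (20) with a small fixed $t$ gives the rate $n^{-1/q}$. If $r\to\infty$ along a subsequence, dominated convergence gives $\mathcal I(Cn^{-1/q})\to0$ for every $C$, so this rate is unattainable. This proves the last assertion of the corollary, and the first three rows of Table 1 for $r\le3$. For those rows, we may now assume $r>3$.

*Bounded $z$.* Take $\rho=A\delta^{s-1}(\log r)^{-(s-1)/2}$. For small $A$, the exponential factor in $F$ is at most $1/r$, so $\mathcal I(\rho)\lesssim A^q$. For large $A$, (20) with fixed $t$ gives

$$\mathcal I(\rho)\gtrsim A^qr^{1/2}(\log r)^{-s-1/2}\gtrsim A^q.$$

*Normal $z$.* Take $\rho=A\delta^{s-1}(\log r)^{-s/2}$. For small $A$, the event $|z|\le2\sqrt{\log r}$ contributes $O(A^q)$, as in the bounded case. So does its complement, because $\mathrm E\{|z|^q1(|z|>2\sqrt{\log r})\}\lesssim1/r$. For large $A$, use (20) with $t=\sqrt{(\log r)/2}$. Since $P(|z|>t)\gtrsim r^{-1/3}$, we again obtain $\mathcal I(\rho)\gtrsim A^q$.

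*Tail index $\nu$.* Integrating the tail gives

$$\mathcal I(\rho)\lesssim r\Big(\frac{\rho}{\delta^{s-1}}\Big)^\nu\int_0^{\delta^{1-s}}y^{-\nu}F'(y)\,dy\lesssim
\begin{cases}r(\rho/\delta^{s-1})^\nu,&\nu>q,\\ n\rho^q\log n,&\nu=q,\\ n\rho^\nu,&\nu<q.\end{cases}$$

It remains to bound $\mathcal I$ from below. For $\nu>q$, (20) with $t=r^{1/\nu}$ gives $\mathcal I(A\delta^{s-1}r^{-1/\nu})\gtrsim F(A)$. For $\nu<q$, the choice $t=1/\rho$ gives $\mathcal I(\rho)\gtrsim n\rho^\nu$ when $\rho\le1$. For $\nu=q$ and $\rho=A(n\log n)^{-1/q}$,

$$\mathcal I(\rho)\ge\frac ne\int_{\max(\rho,\delta^{s-1})}^1qy^{q-1}P(\rho|z|>y)\,dy\gtrsim n\rho^q\log n=A^q.$$

Since $\delta^{s-1}=(r/n)^{1/q}$, these are the rates in Table 1. □
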